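# Vector Lyapunov–Razumikhin Certificates for Delayed Interconnected Systems: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable input-to-state stability (sISS) bounds the state of a network uniformly in the number of agents. The main theorem of Zhou, Wang and Yang (2026) derives sISS of discrete-time delayed networks from a decrement required only when an agent's current Lyapunov value is large relative to the local history. That theorem is false as stated, so it has no proof at full strength. We give three results in its place. First, we exhibit a globally Lipschitz network that meets all its hypotheses and diverges without disturbances. Second, we show that the conclusion holds, with the stated decay rate, when the decrement is triggered by the next Lyapunov value instead of the current one. The proof is one short induction. Third, we prove the theorem with its original trigger for continuous Lyapunov functions in three cases: affine closed loops, updates whose Lyapunov value is quasiconvex in the agent's own state, and updates that are continuous and open in that state when the Lyapunov functions have no local maxima.

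## 1. Introduction

Vehicle platoons, robot formations and power networks consist of many agents acting on delayed information. A useful stability certificate for such a system should be checkable one neighborhood at a time, and its bounds should survive the addition of agents.

Razumikhin's method suits this purpose. It asks a Lyapunov function to decrease only when its present value is comparable to its recent past. In continuous time this is enough, because a trajectory must touch a level set before crossing it. In discrete time, a trajectory can jump across the level set from a point where nothing is required of it.

Zhou, Wang and Yang (2026), cited below as ZWY, base a framework for neural certificates on a discrete-time condition of this kind (their Theorem 4.1). Their proof unrolls two separate recursions and combines them by a switching argument. The combination overlooks the jumps just described, and the statement itself fails. A simpler proof must therefore begin by correcting the statement.

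*Statement of Contribution.* We do not prove the theorem of ZWY in its stated generality. We establish the following instead.

1. The theorem fails for every admissible choice of its scalar constants and every positive delay bound (Theorem 4.1).
2. With the trigger moved to the next state, sISS follows from a single induction, with no continuity assumptions (Theorem 4.4). The Lyapunov estimate has the rate and gain announced by ZWY, and both are sharp.
3. With the original trigger imposed on all histories, sISS holds for continuous Lyapunov functions under any one of three structural assumptions (Theorems 5.1 and 5.3).

## 2. Related Work

We draw on two lines of work: (i) Razumikhin theorems for delayed difference equations, and (ii) comparison and invariance arguments.

### 2.1. Razumikhin Conditions in Discrete Time

Comparing the history with the next state is the classical *backward* Razumikhin condition (Elaydi and Zhang, 1994; Liu and Marquez, 2007). Comparing it with the current state is the *forward* condition. Liu and Hill (2009) prove input-to-state stability theorems of both types. As we recall those results, the forward theorems include a second hypothesis for histories on which the trigger fails, and the rate used below already occurs in the work of Liu and Marquez. An analogous second hypothesis for inputs appears in Grüne and Kellett (2014).

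Gielen, Lazar and Teel (2012) and Mo et al. (2023) treat interconnections. For a fixed network, the qualitative conclusion of our Theorem 4.4 also follows from Theorem 1 of Mo et al., applied to $\max_i V_i$. We claim no novelty for the backward condition. Our direct proof supplies the exact constants stated by ZWY.

### 2.2. Comparison and Invariance Arguments

Induction against a geometric sequence is the standard proof of discrete Halanay inequalities; see, for example, Wu et al. (2023, Lemma 9). Xie, Russo and Middleton (2020) combine a maximum over agents with a Halanay inequality to obtain sISS under delays in continuous time. Passing to convex hulls under linear dynamics is a familiar device in set invariance (Blanchini, 1999; see Laraba et al., 2016, for delayed systems). We use all three ideas.

We know of no earlier correction of the theorem of ZWY, and no earlier statement of Theorems 5.1 and 5.3. Our proofs do not depend on any result cited in this section.

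## 3. Problem Statement

Let $\mathcal N=\{1,\dots,N\}$ index the agents, and let $\mathcal E_i$ be the set of neighbors of agent $i$. After substituting the controller into the plant, the model of ZWY reads

$$
x_{i,k+1}=F_i(x_{i,k},y_{i,k},d_{i,k}),\qquad y_{i,k}=(x_{j,k-s_{ij}})_{j\in\mathcal E_i}. \tag{1}
$$

Here $x_{i,k}\in\mathbb R^{n_i}$, the delays satisfy $1\le s_{ij}\le\tau$, and $d_{i,k}$ lies in a bounded set $\mathcal W_i$. The initial history $(x_{i,k})_{-\tau\le k\le0}$ is arbitrary. We write $|\cdot|$ for the Euclidean norm, $[t]_+=\max\{t,0\}$, and

$$
r_0=\max_i\max_{-\tau\le k\le0}|x_{i,k}|,\qquad \bar d=\max_i\sup_{k\ge0}|d_{i,k}|.
$$

**Definition 3.1 (sISS).** System (1) is *sISS* if there are $\beta\in\mathcal{KL}$ and $\mu\in\mathcal K$, not depending on $N$, such that every trajectory satisfies

$$
\max_i|x_{i,k}|\le\beta(r_0,k)+\mu(\bar d)\qquad(k\ge0).
$$

**Assumption 3.2 (Certificate Data).** The constants $\tau\ge1$, $p>1$, $\epsilon\in(0,1)$, $\psi\ge0$ and the functions $\alpha_1,\alpha_2\in\mathcal K_\infty$ do not depend on $N$. The functions $V_i:\mathbb R^{n_i}\to\mathbb R_{\ge0}$ and gains $\gamma_{ij}>0$ satisfy, for all $i$ and $x$,

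$$
\alpha_1(|x|)\le V_i(x)\le\alpha_2(|x|),\qquad \sum_{j\in\mathcal E_i\cup\{i\}}\gamma_{ij}\le1-\epsilon. \tag{2}
$$

Define the local history level and the rate

$$
H_{i,k}=\max_{j\in\mathcal E_i\cup\{i\}}\ \max_{1\le s\le\tau}V_j(x_{j,k-s}),\qquad \rho=\max\{p^{-1/(\tau+1)},\,1-\epsilon\}<1.
$$

The decrement inequality is

$$
V_i(x_{i,k+1})\le\sum_{j\in\mathcal E_i\cup\{i\}}\gamma_{ij}V_j(x_{j,k})+\psi|d_{i,k}|. \tag{D}
$$

The main theorem of ZWY asserts that Assumption 3.2 and the forward condition

$$
H_{i,k}\le p\,V_i(x_{i,k})\quad\Longrightarrow\quad\text{(D)} \tag{F}
$$

imply sISS. Throughout, such conditions are required for every agent, every $k\ge0$, every initial history and every admissible disturbance.

## 4. Corrected Vector Lyapunov–Razumikhin Formulation

We first show that (F) is insufficient. The proof is in Appendix A.1.

**Theorem 4.1 (Failure of the Forward Condition).** *Fix $N\ge2$, $\tau\ge1$, $p>1$, $\epsilon\in(0,1)$ and $\psi\ge0$. Consider scalar agents on a ring, with $\mathcal E_i=\{i-1\}$ modulo $N$, $\mathcal W_i=[-1,1]$, and*

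$$
x_{i,k+1}=2\big[\,|x_{i-1,k-\tau}|-p|x_{i,k}|\,\big]_++\psi d_{i,k}. \tag{3}
$$

*Assumption 3.2 and (F) hold with $V_i(x)=|x|$ and any positive gains whose row sums are at most $1-\epsilon$. Yet with zero disturbance there are unbounded trajectories starting from arbitrarily small histories. In particular, (3) is not sISS.*

**Remark 4.2 (The Gap).** In Appendix A.1 of ZWY, failure of the trigger at time $k$ gives a bound on $V_i(x_{i,k})$, whereas its validity gives a bound on $V_i(x_{i,k+1})$. If the trigger fails at $k$ and holds at $k+1$, neither case bounds $V_i(x_{i,k+1})$. All the growth in (3) occurs at such times.

**Remark 4.3 (Two-Stage Verification).** Theorem 5.3 of ZWY also imposes (D) unconditionally on $\{\max_iV_i\le R\}$, and concludes that trajectories enter this set. This fails too. On the same ring, take $\tau=1$, no disturbance, and

$$
F_i(x,y)=\tfrac12x+3\big[\min\{|y|-\tfrac32|x|,\ |x|-1\}\big]_+.
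$$

Let $V_i=|\cdot|$, $p=\frac32$, $R=1$, $\gamma_{ii}=\frac12$ and $\gamma_{i,i-1}=\epsilon=\frac14$. The bracket vanishes when the trigger holds and when $|x|\le1$, so (D) holds in both situations. But from $x_{i,-1}=0$, $x_{i,0}=4$, every agent follows $4,2,4,2,\dots$.

The remedy is to test the value that needs to be bounded.

**Theorem 4.4 (sISS via the Backward Condition).** *Let Assumption 3.2 hold, and suppose that*

$$
V_i(x_{i,k+1})>\max\Big\{\frac{H_{i,k}}p,\ \frac\psi\epsilon|d_{i,k}|\Big\}\quad\Longrightarrow\quad\text{(D)}. \tag{B}
$$

*Then, for all $k\ge0$,*

$$
\max_iV_i(x_{i,k})\le b_k:=\rho^k\alpha_2(r_0)+\frac\psi\epsilon\bar d. \tag{4}
$$

*Consequently (1) is sISS with*

$$
\beta(r,k)=\alpha_1^{-1}\big(2\rho^k\alpha_2(r)\big),\qquad \mu(r)=\alpha_1^{-1}(2\psi r/\epsilon), \tag{5}
$$

*where $\mu$ is replaced by any class-$\mathcal K$ function if $\psi=0$.*

The proof is in Appendix A.2. Condition (B) involves the same local variables as (F). One may also keep (F) and additionally require $V_i(x_{i,k+1})\le H_{i,k}/p$ whenever its trigger fails, since the two requirements together imply (B).

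**Remark 4.5 (Sharpness).** Take $V_i=|\cdot|$. An agent with no neighbors and update $x_{k+1}=(1-\epsilon)x_k+\psi d_k$ has rate $1-\epsilon$ and steady-state gain $\psi/\epsilon$. The ring $x_{i,k+1}=x_{i-1,k-\tau}/p$ has rate $p^{-1/(\tau+1)}$. Both satisfy (B), so neither the rate nor the gain in (4) can be lowered.

**Remark 4.6 (The Factors of Two).** If $\alpha_1$ is convex, for example linear as in the training procedure of ZWY, then $\alpha_1^{-1}$ is subadditive. Both factors $2$ in (5) can then be dropped, which yields the formulas in Remark 4.2 of ZWY.

For general $\alpha_1$ those formulas fail, even when (D) always holds. Take an agent with no neighbors and update $x_{k+1}=(\sqrt{|x_k|}+|d_k|)^2/4$. Let $V(x)=\sqrt{|x|}$, $\alpha_1=\alpha_2=\sqrt{\cdot}$, $\gamma_{ii}=\epsilon=\psi=\frac12$, $\tau=1$ and $p=4$. With history identically $4$ and $d_k\equiv1$, we get $x_k=(1+2^{-k})^2$. For every constant $c$, this eventually exceeds their bound $1+4c^24^{-k}$.

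## 5. Systems Certified by the Original Condition

Condition (F) controls the update on a level set of $V_i$ but not inside it. This section gives two ways to recover the interior. Section 5.1 uses a maximum principle, and Section 5.2 uses convex hulls.

### 5.1. Systems with a Maximum Principle

A function is *quasiconvex* if its values on each segment are at most the larger endpoint value. A map is *open* if it sends open sets to open sets.

**Theorem 5.1 (Forward Implies Backward).** *Let Assumption 3.2 and (F) hold, with every $V_i$ continuous. Suppose that for each $i$, each $y$ and each $d\in\mathcal W_i$, one of the following holds:*

*(a) $x\mapsto V_i(F_i(x,y,d))$ is quasiconvex;*

*(b) $x\mapsto F_i(x,y,d)$ is continuous and open, and $V_i$ has no local maximum, strict or otherwise.*

*Then (B) holds with the same data. Hence (4) holds, and (1) is sISS with the functions (5).*

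The proof is in Appendix A.3.

**Remark 5.2 (Examples).** Case (a) covers convex $V_i$ and updates affine in the agent's own state, with arbitrary dependence on neighbors and disturbances.

Case (b) covers functions $V_i$ that increase strictly along rays from the origin, together with Euler updates $F_i=x+Tg_i(x,y,d)$ in which $g_i$ is globally $L$-Lipschitz in $x$, $T>0$ and $TL<1$. Indeed, $x\mapsto z-Tg_i(x,y,d)$ is a contraction for every $z$, so $F_i(\cdot,y,d)$ is bijective. Its inverse is $(1-TL)^{-1}$-Lipschitz, so it is open.

### 5.2. Affine Closed Loops

For affine dynamics, no assumption on the shape of $V_i$ is needed.

**Theorem 5.3 (sISS of Affine Closed Loops).** *Let Assumption 3.2 and (F) hold, with every $V_i$ continuous. Suppose that $(x,y)\mapsto F_i(x,y,d)$ is affine for each $i$ and each $d\in\mathcal W_i$. Then $\max_i|x_{i,k}|\le\alpha_1^{-1}(b_k)$ for all $k\ge0$, and (1) is sISS with the functions (5).*

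The proof is in Appendix A.4.

**Remark 5.4 (Restricted Domains).** Theorems 5.1 and 5.3 apply (F) at histories that the trajectory need not visit. They therefore do not cover certificates checked only on reachable histories. In contrast, the proof of (4) uses (B) only along the trajectory being estimated.

## 6. Conclusion

The forward condition of ZWY does not imply sISS, even for globally Lipschitz dynamics. Replacing it by a backward condition gives the intended rate and Lyapunov gain through one induction. For continuous Lyapunov functions, the original condition remains sufficient under the structural assumptions of Section 5.

## Impact Statement

A certificate satisfying only (2) and (F) should not be treated as a stability guarantee. Our counterexamples concern the theorems of ZWY. They do not show that any controller trained in that paper is unstable.

## References

- Blanchini, F. Set invariance in control. *Automatica* 35, 1999.
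- Elaydi, S. and Zhang, S. Stability and periodicity of difference equations with finite delay. *Funkcialaj Ekvacioj* 37, 1994.
- Gielen, R. H., Lazar, M., and Teel, A. R. Input-to-state stability analysis for interconnected difference equations with delay. *Mathematics of Control, Signals, and Systems* 24, 2012.
- Grüne, L. and Kellett, C. M. ISS-Lyapunov functions for discontinuous discrete-time systems. *IEEE Transactions on Automatic Control* 59, 2014.
- Laraba, M.-T., Olaru, S., Niculescu, S.-I., Blanchini, F., Giordano, G., Casagrande, D., and Miani, S. Guide on set invariance for delay difference equations. *Annual Reviews in Control* 41:13–23, 2016.
- Liu, B. and Hill, D. J. Input-to-state stability for discrete time-delay systems via the Razumikhin technique. *Systems & Control Letters* 58(8):567–575, 2009.
- Liu, B. and Marquez, H. J. Razumikhin-type stability theorems for discrete delay systems. *Automatica* 43, 2007.
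- Mo, Y., Yu, W., Hou, H., and Dasgupta, S. Razumikhin-type ISS Lyapunov function and small gain theorem for discrete time time-delay systems with application to a biased min-consensus protocol. arXiv:2310.03347, 2023.
- Wu, X., Liu, C., Magnússon, S., and Johansson, M. Delay-agnostic asynchronous coordinate update algorithm. arXiv:2305.08535, 2023.
- Xie, S., Russo, G., and Middleton, R. H. Scalability in nonlinear network systems affected by delays and disturbances. arXiv:2006.07422, 2020.
- Zhou, J., Wang, Y., and Yang, K. Neural vector Lyapunov–Razumikhin certificates for delayed interconnected systems. *ICML*, 2026. arXiv:2604.00774.

## Appendix A. Theoretical Results

### A.1. Proof of Theorem 4.1

The bounds (2) hold with $\alpha_1(r)=\alpha_2(r)=r$. If $H_{i,k}\le p|x_{i,k}|$, the bracket in (3) vanishes. Then $|x_{i,k+1}|=\psi|d_{i,k}|$, which gives (D). Thus (F) holds.

Set $d\equiv0$, and give every agent the history $x_{i,0}=a>0$ and $x_{i,k}=0$ for $-\tau\le k<0$. We claim that, for every $i$ and $k\ge-\tau$,

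$$
x_{i,k}=\begin{cases}2^ma,&k=m(\tau+1),\ m=0,1,2,\dots,\\0,&\text{otherwise.}\end{cases}
$$

This holds for $k\le0$. Suppose it holds through time $k\ge0$. If $k+1=m(\tau+1)$, then $x_{i-1,k-\tau}=2^{m-1}a$, and $x_{i,k}=0$ because $\tau\ge1$. Hence $x_{i,k+1}=2^ma$. Otherwise $x_{i-1,k-\tau}=0$, so $x_{i,k+1}=0$.

The trajectory is therefore unbounded, whereas sISS would bound it by $\beta(a,0)$. ∎

### A.2. Proof of Theorem 4.4

Define $b_k$ by the formula in (4) for all $k\ge-\tau$. This sequence is nonincreasing. Since $1/p\le\rho^{\tau+1}$ and $1-\epsilon\le\rho$,

$$
\max\Big\{\frac{b_{k-\tau}}p,\ \ \frac\psi\epsilon\bar d,\ \ (1-\epsilon)b_k+\psi\bar d\Big\}\le b_{k+1}\qquad(k\ge0). \tag{6}
$$

We show by induction that $V_i(x_{i,k})\le b_k$ for all $i$. For $k\le0$, we have $V_i(x_{i,k})\le\alpha_2(r_0)\le b_k$.

Suppose the bound holds through time $k\ge0$. By (B), $V_i(x_{i,k+1})$ is at most the largest of $H_{i,k}/p$, $\psi|d_{i,k}|/\epsilon$, and the right side of (D). By the induction hypothesis and (2), these are bounded respectively by the three terms on the left of (6). This proves (4).

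Finally, $|x_{i,k}|\le\alpha_1^{-1}(b_k)$, and $\alpha_1^{-1}(u+v)\le\alpha_1^{-1}(2u)+\alpha_1^{-1}(2v)$ for $u,v\ge0$. This gives (5), which does not involve $N$. ∎

### A.3. Proof of Theorem 5.1

**On a level set.** For $r\ge0$ and $d\in\mathcal W_i$, condition (F) implies

$$
V_i(x)=r,\quad V_j(y_j)\le pr\ \ (j\in\mathcal E_i)\quad\Longrightarrow\quad V_i(F_i(x,y,d))\le(1-\epsilon)r+\psi|d|. \tag{7}
$$

To see this, choose the initial history with $x_{i,0}=x$, with $x_{j,-s_{ij}}=y_j$ for $j\in\mathcal E_i$, and with all other entries zero. These assignments do not conflict, since $s_{ij}\ge1$. Take $d_{i,0}=d$. Because $V_j(0)=0$, we have $H_{i,0}\le pr$, so (D) holds at time $0$. Its right side is $\gamma_{ii}r+\psi|d|$, which proves (7).

**Inside the level set.** Fix $y$ and $d$, and put $\varphi(x)=V_i(F_i(x,y,d))$. We claim that whenever $V_i(x)<r$, there is an $x'$ with $V_i(x')=r$ and $\varphi(x)\le\varphi(x')$.

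In case (a), take any line through $x$. Since $V_i$ is continuous and tends to infinity, the line meets $\{V_i=r\}$ on both sides of $x$. By quasiconvexity, one of two such points serves as $x'$.

In case (b), let $x'$ maximize the continuous function $\varphi$ on the compact set $\{V_i\le r\}$. Suppose $V_i(x')<r$. The image of $\{V_i<r\}$ under $F_i(\cdot,y,d)$ is then an open neighborhood of $F_i(x',y,d)$ on which $V_i\le\varphi(x')$. This makes $F_i(x',y,d)$ a local maximum point of $V_i$, a contradiction. Hence $V_i(x')=r$.

**Conclusion.** If $H_{i,k}\le pV_i(x_{i,k})$, then (D) holds by (F). Otherwise, apply the claim and then (7) with $r=H_{i,k}/p$, $y=y_{i,k}$ and $d=d_{i,k}$:

$$
V_i(x_{i,k+1})\le(1-\epsilon)\frac{H_{i,k}}p+\epsilon\cdot\frac\psi\epsilon|d_{i,k}|\le\max\Big\{\frac{H_{i,k}}p,\ \frac\psi\epsilon|d_{i,k}|\Big\}.
$$

The premise of (B) is then false. So (B) holds in both cases, and Theorem 4.4 applies. ∎

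### A.4. Proof of Theorem 5.3

Inequalities (6) and (7) remain available, since they use only Assumption 3.2 and (F).

For $r\ge0$, let $C_i(r)$ be the convex hull of $\{V_i\le r\}$. These sets increase with $r$. By continuity and (2), every point with $V_i<r$ lies on a segment whose endpoints have $V_i=r$. Hence $C_i(r)$ is also the convex hull of $\{V_i=r\}$.

We show by induction that $x_{i,k}\in C_i(b_k)$ for all $i$. For $k\le0$, this follows from $V_i(x_{i,k})\le b_k$. Suppose it holds through time $k\ge0$. By (6),

$$
b_{k-s_{ij}}\le b_{k-\tau}\le p\,b_{k+1}\le p\,b_k,
$$

so $x_{j,k-s_{ij}}\in C_j(pb_k)$ for each $j\in\mathcal E_i$.

A finite product of convex hulls is the convex hull of the product. Thus $(x_{i,k},y_{i,k})$ is a convex combination of points $(x,y)$ with $V_i(x)=b_k$ and $V_j(y_j)\le pb_k$ for all $j\in\mathcal E_i$. At each such point, (7) and (6) give

$$
V_i(F_i(x,y,d_{i,k}))\le(1-\epsilon)b_k+\psi\bar d\le b_{k+1}.
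$$

Affine maps preserve convex combinations, so $x_{i,k+1}\in C_i(b_{k+1})$. This completes the induction.

The closed ball of radius $\alpha_1^{-1}(b_k)$ about the origin is convex and contains $\{V_i\le b_k\}$, so it contains $C_i(b_k)$. Therefore $|x_{i,k}|\le\alpha_1^{-1}(b_k)$, and (5) follows as in Appendix A.2. ∎
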